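\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nk}[1]{\|#1\|_{\kappa}}
\newcommand{\rip}{\delta(\mathcal{S}_k|\mathcal{A})}

\title{A Short Proof of RIP Guarantees\\ for Sketching Mixtures without Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belhadji and Gribonval showed that random Fourier sketches satisfy a Restricted Isometry Property on separated mixture models, with no need for importance sampling or independent frequencies. We give a short, self-contained proof of their main theorem. It uses a net argument in which the deviation thresholds may be arbitrary numbers. Everything that depends on the shape of the kernel goes into these thresholds, and it only remains to control difference quotients of one trigonometric sum. The proof also yields a stronger statement. The kernel need not be nonnegative or radial, and the restricted isometry constant can be made arbitrarily small at fixed coherence.
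\end{abstract}

\section{Introduction}

Compressive learning replaces a dataset by a short vector of generalized moments, its \emph{sketch}, and fits a model to that vector alone \citep{GBKTa}. Given a feature map $\Phi:\R^d\to\mathbb{C}^m$, the sketch of a distribution $\pi$ is $\A\pi:=\int\Phi\,\mathrm{d}\pi$. Learning guarantees are derived from a Restricted Isometry Property (RIP) of the form
\begin{equation}\label{eq:rip}
(1-\delta)\nk{\pi-\pi'}^2\le\|\A\pi-\A\pi'\|_2^2\le(1+\delta)\nk{\pi-\pi'}^2,\qquad \pi,\pi'\in\mathfrak{G}_k,
\end{equation}
where $\nk{\cdot}$ is the maximum mean discrepancy of a kernel $\kappa$ and $\mathfrak{G}_k$ is a set of mixtures with $k$ separated components.

For a shift-invariant kernel, the usual choice of $\Phi$ consists of random Fourier features \citep{RR}. \citet{GBKTb} proved that \eqref{eq:rip} then holds for $m$ of order $k^2d$ up to logarithmic factors, if the features are reweighted by importance sampling. \citet{BG} removed the reweighting. Their main theorem, recalled as Theorem~\ref{thm:BG} below, deduces \eqref{eq:rip} from pointwise concentration inequalities, whatever the dependence between the frequencies. We know of no other proof of it. This paper makes two contributions:
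\begin{itemize}
\item we derive that theorem from three elementary statements, each proved in a few lines, and we recover its version for block-i.i.d.\ frequencies by one Chernoff bound;
\item we show that, under the same hypotheses, the bound $\delta\le(4c+\tau)/(1-c)$ improves to $\delta\le\tau$, where $c$ measures the coherence of the kernel and $\tau$ is the accuracy parameter.
\end{itemize}

Several ingredients are inherited. The decomposition of $\pi-\pi'$ into separated dipoles is due to \citet{GBKTb}, and it is exploited as in the theory of incoherent dictionaries \citep[Chapter~5]{FR}. Reducing the RIP to pairs of monopoles and balanced dipoles is the strategy of \citet{BG}. Nets combined with a random Lipschitz constant go back to \citet{RR}. For dipoles viewed as approximate derivatives, see \citet{GBKTb} and \citet{TA}; for derivatives of random Fourier kernels, see \citet{SS} and \citet{PKP}.

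The simplification comes from the choice of what must be Lipschitz. \citet{BG} establish this property for inner products of dipoles \emph{normalized in $\nk{\cdot}$}, which requires differentiating through a denominator that vanishes as a dipole shrinks. We neither normalize nor center. Norms and means are treated as thresholds, and in each cell of the net we test a point where the threshold is nearly minimal (Lemma~\ref{lem:net}). The thresholds then need no regularity at all.

Section~\ref{sec:tools} fixes the setting and recalls the known theorem. Section~\ref{sec:main} states our results, and Section~\ref{sec:conclusion} closes with some remarks. All proofs are in Appendix~\ref{app}.

\section{Main tools}\label{sec:tools}

The setting is that of \citet{BG}, and it is in force throughout the paper.

\subsection{Location-based families and shift-invariant kernels}

Let $\kappa(x-y)=\int e^{\imath\langle\omega,x-y\rangle}\hat\kappa(\omega)\,\mathrm{d}\omega$ be a real kernel on $\R^d$, with $\hat\kappa$ a probability density. For finite signed measures, put $\langle\xi,\xi'\rangle_\kappa:=\iint\kappa(x-y)\,\mathrm{d}\xi(x)\,\mathrm{d}\xi'(y)$ and $\nk{\xi}^2:=\langle\xi,\xi\rangle_\kappa$. Fix a probability distribution $\pi_0$ with $\nk{\pi_0}>0$, let $\pi_\theta$ be its translate by $\theta$, and write
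\[
e_\theta:=\pi_\theta/\nk{\pi_0},\qquad \bar\kappa(\theta-\theta'):=\langle e_\theta,e_{\theta'}\rangle_\kappa .
\]
The locations $\theta$ range over a bounded set $\Theta\subset\R^d$. Separation is measured in a norm $\|\cdot\|$, and regularity in a norm $\|\cdot\|_a$ with dual norm $\|\cdot\|_{a,\star}$. We denote by $D$ the diameter of $\Theta$ for $\|\cdot\|_a$. We assume $D>0$, since \eqref{eq:rip} is trivial otherwise.

\subsection{Separated mixture model, dipoles, and coherence}

The model $\mathfrak{G}_k$ consists of the convex combinations of $\pi_{\theta_1},\dots,\pi_{\theta_k}$ with $\theta_i\in\Theta$ and $\|\theta_i-\theta_j\|\ge2$ for $i\ne j$. Its normalized secant set $\mathcal{S}_k$ consists of the measures $(\pi-\pi')/\nk{\pi-\pi'}$ with $\pi,\pi'\in\mathfrak{G}_k$ and $\nk{\pi-\pi'}>0$. The restricted isometry constant is
\[
\rip:=\sup_{\xi\in\mathcal{S}_k}\big|\|\A\xi\|_2^2-1\big| .
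\]

\begin{definition}[{\citealp{GBKTb}}]
A \emph{dipole} is a measure $\iota=\alpha_1e_{\theta_1}-\alpha_2e_{\theta_2}$ with $\alpha_1,\alpha_2\ge0$, whose \emph{nodes} $\theta_1,\theta_2\in\Theta$ satisfy $\|\theta_1-\theta_2\|\le1$. Two dipoles are \emph{separated} if each node of one is at distance at least $1$ from each node of the other. The kernel has \emph{mutual coherence at most $\mu$} if $|\langle\iota,\iota'\rangle_\kappa|\le\mu\nk{\iota}\nk{\iota'}$ for all separated dipoles $\iota,\iota'$.
\end{definition}

We always assume that $\kappa$ has mutual coherence at most $\mu$, with $c:=(2k-1)\mu<1$.

\begin{definition}
An \emph{atom} is either a \emph{monopole} $e_\theta$, with single node $\theta\in\Theta$, or a \emph{difference quotient}
\[
\frac{e_{\theta+rn}-e_\theta}{r},\qquad \theta,\ \theta+rn\in\Theta,\quad r>0,\quad\|n\|_a=1,\quad\|rn\|\le1 .
\]
\end{definition}

\subsection{Random Fourier features}

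Given a weight $w:\R^d\to(0,\infty)$, let $\phi_\omega(x):=e^{\imath\langle\omega,x\rangle}/w(\omega)$ and $\Phi:=m^{-1/2}(\phi_{\omega_j})_{j=1}^m$. The frequencies $\omega_1,\dots,\omega_m$ are random, possibly dependent, and their marginal densities average to $w^2\hat\kappa$. Plain sampling is the case $w\equiv1$. We use the symmetric bilinear forms
\[
\langle\xi,\xi'\rangle_\A:=\operatorname{Re}\langle\A\xi,\A\xi'\rangle,\qquad
\Err(\xi,\xi'):=\langle\xi,\xi'\rangle_\A-\langle\xi,\xi'\rangle_\kappa .
\]
Fubini's theorem gives $\E\,\Err(\xi,\xi')=0$. Set $\psi(\omega):=|\int\phi_\omega\,\mathrm{d}e_0|^2$. Since $\int\phi_\omega\,\mathrm{d}e_\theta=e^{\imath\langle\omega,\theta\rangle}\int\phi_\omega\,\mathrm{d}e_0$, we have
\begin{equation}\label{eq:K}
\langle e_\theta,e_{\theta'}\rangle_\A=K(\theta-\theta'),\qquad K(y):=\frac1m\sum_{j=1}^m\psi(\omega_j)\cos\langle\omega_j,y\rangle .
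\end{equation}
Differentiating term by term, we get for $q\in\{1,2,3\}$
\begin{equation}\label{eq:der}
\big|\nabla^qK(y)[x_1,\dots,x_q]\big|\le\Psi_0\prod_{i=1}^q\|x_i\|_a,\qquad
\Psi_0:=\frac1m\sum_{j=1}^m\psi(\omega_j)\sum_{i=1}^3\|\omega_j\|_{a,\star}^i .
\end{equation}

\subsection{Existing results and their limitations}

Given $v>0$, we say that a pair of atoms $(u,u')$ \emph{concentrates at level $t$} if
\begin{equation}\label{eq:conc}
\Prob\big(|\Err(u,u')|>t\,\nk{u}\nk{u'}\big)\le2e^{-m/v}.
\end{equation}

\begin{theorem}[{\citealp[first theorem of Section~3.3]{BG}}]\label{thm:BG}
Let $R:=\sup\{\|x\|_a:x\in\Theta-\Theta,\ 0<\|x\|\le1\}$. Assume that $\kappa\ge0$, that $\bar\kappa(x)=\tilde\kappa(\|x\|_a)$ for $\|x\|_a\le R$, that $\alpha(r):=r/\sqrt{1-\tilde\kappa(r)}$ is $\mathcal{C}^1$ on $(0,R)$, and that
\[
C_\kappa:=\sup_{0<r\le R}\max\big(1,\alpha(r)^2,\alpha'(r)^2\big)<\infty .
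\]
Let $\mu<1/(10k)$, $0<\tau<1-5c$ and $M,v,\gamma>0$. Suppose that $\Prob(\Psi_0>M)\le\gamma e^{-m/v}$, that $(u,u)$ concentrates at level $\tau/4$ for monopoles and $\tau/8$ for difference quotients, and that separated pairs of atoms concentrate at level $\tau/(16k)$. Then, with $C:=6144\,C_\kappa Mk(1+D)$,
\[
\Prob\Big(\rip>\frac{4c+\tau}{1-c}\Big)\le(10+\gamma)\,e^{-m/v}\,(1+C/\tau)^{3d+2}.
\]
\end{theorem}

The original statement expresses concentration through five trigonometric averages. With $\varrho(x):=\nk{e_x-e_0}=\sqrt{2(1-\bar\kappa(x))}$, the product-to-sum formulas turn them into
\begin{gather*}
\Psi_{\rm m}=K(0),\quad \Psi_{\rm d}(x)=\frac{2K(0)-2K(x)}{\varrho(x)^2},\quad \Psi_{\rm mm}(y)=K(y),\quad \Psi_{\rm md}(x,y)=\frac{K(y)-K(y+x)}{\varrho(x)},\\
\Psi_{\rm dd}(x,x',y)=\frac{K(y)-K(y+x')-K(y-x)+K(y-x+x')}{\varrho(x)\varrho(x')} .
\end{gather*}
By \eqref{eq:K}, these are the ratios $\pm\langle u,u'\rangle_\A/(\nk{u}\nk{u'})$ for the two kinds of equal pairs and the three kinds of separated pairs. Their domains are defined as the parameter sets of such pairs. Thus \eqref{eq:conc} is only a change of notation, and these functions will not appear again.

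The proof of Theorem~\ref{thm:BG} takes up Section~3.2 and Appendices A.4--A.8 of \citet{BG}. It bounds a two-variable ratio through a study of critical points, differentiates the normalized averages along eleven paths, and estimates covering numbers for four metrics. It uses $\kappa\ge0$ to compare general dipoles with atoms, and the authors ask whether this can be avoided. It also leaves the term $4c$, which does not decrease with $m$.

\section{Main results}\label{sec:main}

We state two deterministic bounds, then the net lemma, and then the resulting guarantees.

\subsection{Deterministic bounds}

The first bound concerns the error form $\Err$, rather than $\langle\cdot,\cdot\rangle_\A$ itself. This is why it has no additive term in $c$.

\begin{proposition}[From the secant set to atoms]\label{prop:atoms}
Suppose that $|\Err(u,u)|\le\delta_0\nk{u}^2$ for all atoms $u$, and that $|\Err(u,u')|\le\delta_1\nk{u}\nk{u'}$ for all separated atoms $u,u'$. Then
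\[
\rip\le\frac{\delta_0+2(2k-1)\delta_1}{1-c}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:atoms}, rests on one identity. \citet{BG} use it for the diagonal terms; we observe that it also controls the cross terms, whatever the sign of $\kappa$. A similar splitting of dipoles serves in \citet{GBKTb} to bound the coherence of radial kernels.

Next, describe each atom by its parameters $(\theta,r,n)$, with $r=0$ and $n=0$ for a monopole. The \emph{order} $q\in\{0,1,2\}$ of a pair of atoms $(u,u')$ is the number of difference quotients in it. As our forms are symmetric, we list the difference quotient first when $q=1$. The \emph{label} of the pair is
\[
z(u,u'):=\Big(\frac{\theta-\theta'}{D},\ \frac rD,\ n,\ \frac{r'}D,\ n'\Big)\in\R^{3d+2}.
\]
We give $\R^{3d+2}$ the maximum of the norms of these five blocks, using $\|\cdot\|_a$ for vectors and $|\cdot|$ for scalars. All labels lie in the unit ball.

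\begin{proposition}[Lipschitz bound]\label{prop:lip}
On the pairs of order $0$, and likewise on the pairs of positive order, $\langle u,u'\rangle_\A$ is a $5(1+D)\Psi_0$-Lipschitz function of the label.
\end{proposition}

This follows from \eqref{eq:der} alone; see Appendix~\ref{app:lip}.

\subsection{A net argument with arbitrary thresholds}

The next lemma is proved in Appendix~\ref{app:net}. Its use of extreme values within a cell is in the spirit of bracketing \citep[Section~2.4]{VW}.

\begin{lemma}\label{lem:net}
Let $(X_i)_{i\in I}$ be real random variables, and let $(z_i)_{i\in I}$ be points in the unit ball of a norm $|\cdot|$ on $\R^N$. Let $L>0$, and let $G$ be an event on which $|X_i-X_j|\le L|z_i-z_j|$ for all $i,j$. Let $(T_i)_{i\in I}$ be \emph{any} real numbers such that $\Prob(X_i>T_i)\le p$ for all $i$. Then, for every $\zeta>0$, the set
\[
G\cap\{\exists i\in I:\ X_i>T_i+\zeta\}
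\]
is contained in an event of probability at most $p\,(1+4L/\zeta)^N$.
\end{lemma}

\subsection{Results for random sketching}

Apart from coherence, we only ask of the kernel that, for some constant $C_\kappa\ge1$,
\begin{equation}\label{eq:curv}
\nk{u}^2\ge1/C_\kappa\qquad\text{for every atom }u .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:curv}, and let $M,\tau,v>0$. Suppose that $(u,u)$ concentrates at level $\tau/4$ for every atom $u$, and that separated pairs of atoms concentrate at level $\tau/(16k)$. Then, with $C':=320\,C_\kappa Mk(1+D)$,
\begin{equation}\label{eq:main}
\Prob\Big(\rip>\frac{3\tau}{4(1-c)}\Big)\le\Prob(\Psi_0>M)+8\,e^{-m/v}\,(1+C'/\tau)^{3d+2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:main} implies Theorem~\ref{thm:BG}, constants included. Indeed, the constant $C_\kappa$ of Theorem~\ref{thm:BG} satisfies \eqref{eq:curv}, since $\nk{u}^2$ equals $1$ for a monopole and $2/\alpha(r)^2$ for a difference quotient. It remains to note that $3\tau/4\le4c+\tau$, $C'\le C$ and $\gamma+8\le\gamma+10$. Moreover, $c<1/5$ in Theorem~\ref{thm:BG}, so \eqref{eq:main} gives $\rip\le\tau$ there.

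We turn to frequencies drawn in independent blocks. A random variable $Y$ is \emph{sub-exp$(\nu,\beta)$} if $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\nu^2/2}$ whenever $\beta|\lambda|\le1$.

\begin{theorem}\label{thm:blocks}
Assume \eqref{eq:curv}, and let the frequencies form $m/b$ i.i.d.\ blocks of size $b$. Let $\nu,B>0$ and $\beta\ge0$. Suppose that, for all $q\in\{0,1,2\}$ and $\|x\|_a=1$, the variable
\[
Z_q(x):=\frac1b\sum_{j=1}^b\psi(\omega_j)\big(\sqrt{C_\kappa}\,|\langle\omega_j,x\rangle|\big)^q
\]
is bounded above by a sub-exp$(\nu,\beta)$ variable of mean at most $B$. Then \eqref{eq:main} holds for all $M>0$ and $0<\tau\le1$, with
\[
v=256\,k^2b\,(4\nu^2+32B^2+\beta\tau)/\tau^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:blocks}. This contains both forms of the second theorem of \citet[Section~3.3]{BG}, with the same values of $v$. In the first form, $Z_q(x)$ is itself sub-exponential. In the second, $\psi\le B_\psi$ and the hypothesis bears on the same average without the factors $\psi(\omega_j)$; one then applies Theorem~\ref{thm:blocks} with $(B_\psi\nu,B_\psi\beta,B_\psi B)$.

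\paragraph{The case of mixtures of Diracs or of Gaussians.}
Take $\kappa(x)=\exp(-\|x\|_2^2/(2s^2))$, $\|\cdot\|=\|\cdot\|_2/\epsilon$ and $w\equiv1$. Let either $\pi_0$ be the Dirac mass at $0$ and $\sigma:=s$, or $\pi_0=\mathcal{N}(0,I_d)$ and $\sigma:=\sqrt{s^2+2}$. (A general covariance, with its Mahalanobis norm, reduces to this case by a linear change of variables.) We prove the following in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\epsilon\ge4\sigma\sqrt{\log(5ek)}$, and let the frequencies $\omega_j\sim\mathcal{N}(0,s^{-2}I_d)$ form i.i.d.\ blocks of size $b$. For $\tau,\eta\in(0,1)$, set
\[
A:=(\sigma/s)^d(\epsilon/s)^2,\qquad p:=\lceil\log(2/\eta)\rceil,\qquad C':=2880\,Ak\,(d+4p)^{3/2}\big(1+\operatorname{diam}_2(\Theta)/s\big).
\]
Then $\rip\le\tau$ with probability at least $1-\eta$, provided that
\[
m\ge38000\,b\,(Ak/\tau)^2\big((3d+2)\log(1+C'/\tau)+\log(16/\eta)\big).
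\]
\end{corollary}

For Diracs at the smallest allowed separation, $A=16\log(5ek)$. With i.i.d.\ frequencies, this is the sketch size $k^2d$, up to logarithmic factors, without importance sampling.

\section{Conclusion}\label{sec:conclusion}

Once norms and means are moved into thresholds, the theorem of \citet{BG} follows from one identity for dipoles, bounds on three derivatives of $K$, and a covering of one ball. The proof of Theorem~\ref{thm:main} uses the features only through shift invariance and \eqref{eq:der}, so it applies to any random shift-invariant kernel with such bounds. It does not improve the quadratic dependence on $k$, which is built into the level $\tau/(16k)$ of the hypothesis. The lower bounds of \citet[Section~3.4]{BG} explain why sharper pointwise concentration cannot remove it.

\appendix
\section{Proofs}\label{app}

Sections~\ref{app:atoms}--\ref{app:main} prove Theorem~\ref{thm:main}. The only result they quote is the volumetric bound: for every $\rho>0$, the unit ball of a norm on $\R^N$ is covered by at most $(1+2/\rho)^N$ balls of radius $\rho$ \citep[Lemma~5.7]{W}.

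\subsection{Proof of Proposition~\ref{prop:atoms}}\label{app:atoms}

Consider a dipole $\iota=\alpha_1e-\alpha_2e'$, where $e,e'$ are monopoles, and put $f:=e-e'$, which is zero or a multiple of an atom. Changing the sign of $\iota$ if needed, assume $\alpha_1\ge\alpha_2$. Every symmetric bilinear form $Q$ with $Q(e,e)=Q(e',e')$ satisfies
\begin{equation}\label{eq:id}
Q(\iota,\iota)=(\alpha_1-\alpha_2)^2Q(e,e)+\alpha_1\alpha_2\,Q(f,f).
\end{equation}
By shift invariance this applies to both $\Err$ and $\langle\cdot,\cdot\rangle_\kappa$, so $|\Err(\iota,\iota)|\le\delta_0\nk{\iota}^2$. Next, write $\iota=(\alpha_1-\alpha_2)e+\alpha_2f$. Since $\alpha_2^2\le\alpha_1\alpha_2$, the Cauchy--Schwarz inequality and \eqref{eq:id} give
\[
\nk{(\alpha_1-\alpha_2)e}+\nk{\alpha_2f}\le\sqrt2\,\nk{\iota}.
\]
Splitting two separated dipoles in this way and expanding, we get $|\Err(\iota,\iota')|\le2\delta_1\nk{\iota}\nk{\iota'}$.

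Now let $\xi=\pi-\pi'$ with $\pi,\pi'\in\mathfrak{G}_k$. Match a location of $\pi$ with a location of $\pi'$ whenever their distance is less than $1$. By the triangle inequality, no location has two partners. The matched pairs and the unmatched locations thus write $\xi$ as a sum of at most $2k$ pairwise separated dipoles $\iota_i$. With $S:=\sum_i\nk{\iota_i}^2$, we have $\sum_{i\ne j}\nk{\iota_i}\nk{\iota_j}\le(2k-1)S$. Therefore
\[
|\Err(\xi,\xi)|\le\big(\delta_0+2(2k-1)\delta_1\big)S\qquad\text{and}\qquad\nk{\xi}^2\ge(1-c)S,
\]
and the claim follows by taking the ratio. \qed

\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

Put $y:=\theta-\theta'$. By \eqref{eq:K} and the fundamental theorem of calculus, $\langle u,u'\rangle_\A$ equals, for $q=0,1,2$ respectively,
\[
K(y),\qquad\int_0^1\nabla K(y+trn)[n]\,\mathrm{d}t,\qquad-\int_0^1\!\!\int_0^1\nabla^2K(y+trn-t'r'n')[n,n']\,\mathrm{d}t\,\mathrm{d}t' .
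\]
Take two pairs of the same order, with labels at distance $h$. From one to the other, $y$ moves by at most $Dh$ in $\|\cdot\|_a$, and each of $rn$ and $r'n'$ by at most $2Dh$. By \eqref{eq:der}, moving the evaluation point changes the integrand by at most $5Dh\Psi_0$. Replacing each of the $q\le2$ unit directions then changes it by at most $h\Psi_0$. The total is at most $(5D+2)\Psi_0h$.

If the two pairs have orders $1$ and $2$, then $h\ge1$, because $\|n'\|_a$ is $0$ for one and $1$ for the other. Both values lie in $[-\Psi_0,\Psi_0]$ by \eqref{eq:der}, so they differ by at most $2\Psi_0h$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

Covering the unit ball by balls of radius $\zeta/(2L)$ splits $I$ into at most $(1+4L/\zeta)^N$ nonempty cells, in each of which $|X_i-X_j|\le\zeta$ on $G$. In a cell $J$, fix a deterministic sequence $(j_\ell)$ with $T_{j_\ell}\to\inf_{j\in J}T_j\in[-\infty,\infty)$. If $G$ holds and $X_i>T_i+\zeta$ for some $i\in J$, then $X_i-\zeta>\inf_{j\in J}T_j$, and hence
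\[
X_{j_\ell}\ge X_i-\zeta>T_{j_\ell}\qquad\text{for all large }\ell .
\]
By Fatou's lemma, the event $\liminf_\ell\{X_{j_\ell}>T_{j_\ell}\}$ has probability at most $p$. Take the union of these events over the cells. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider the pairs of atoms that are equal or separated, and let $t(u,u')$ be $\tau/4$ or $\tau/(16k)$ accordingly. We apply Lemma~\ref{lem:net} with $G=\{\Psi_0\le M\}$, $p=2e^{-m/v}$, $\zeta=\tau/(16kC_\kappa)$ and
\[
X_{u,u'}=\pm\langle u,u'\rangle_\A,\qquad T_{u,u'}=\pm\langle u,u'\rangle_\kappa+t(u,u')\nk{u}\nk{u'} .
\]
We do so four times: for each sign, and for each of the two families of Proposition~\ref{prop:lip}. That proposition gives $N=3d+2$ and $L=5(1+D)M$, so $4L/\zeta=C'/\tau$. Hence, outside an event whose probability is at most the right-hand side of \eqref{eq:main}, all these pairs satisfy
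\[
|\Err(u,u')|\le t(u,u')\nk{u}\nk{u'}+\zeta\le\Big(t(u,u')+\frac{\tau}{16k}\Big)\nk{u}\nk{u'},
\]
where the second inequality uses \eqref{eq:curv}. Proposition~\ref{prop:atoms} applies with $\delta_0=\tau/4+\tau/(16k)$ and $\delta_1=\tau/(8k)$, for which $\delta_0+2(2k-1)\delta_1\le3\tau/4$. \qed

\subsection{Proof of Theorem~\ref{thm:blocks}}\label{app:blocks}

By Theorem~\ref{thm:main}, it suffices to show that every pair of atoms concentrates at level $t:=\tau/(16k)$. The ratio $\langle u,u'\rangle_\A/(\nk{u}\nk{u'})$ is the average of $m/b$ independent copies of a variable $X$, namely the same ratio computed from the first block. The quantity $|\int\phi_\omega\,\mathrm{d}u|/\nk{u}$ equals $\sqrt{\psi(\omega)}$ for a monopole. For a difference quotient it is at most $\sqrt{C_\kappa\psi(\omega)}\,|\langle\omega,n\rangle|$, by \eqref{eq:curv} and $|e^{\imath x}-1|\le|x|$. So, according to the order of the pair, $|X|$ is at most $Z_0$, $Z_1(n)$ or $(Z_2(n)+Z_2(n'))/2$. By convexity of the exponential, an average of sub-exp$(\nu,\beta)$ variables, independent or not, is sub-exp$(\nu,\beta)$. In all cases, then, $|X|\le Y$ with $Y$ sub-exp$(\nu,\beta)$ and $\E Y\le B$. Note also that $B\ge\E Z_0=\E K(0)=1$.

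Put $V:=4\nu^2+32B^2+\beta\tau$ and $\lambda:=2t/V$. Then $\lambda\beta\le2t/\tau\le1$ and $\lambda\sqrt V=2t/\sqrt V\le1$, so
\[
h:=\lambda\E Y+\lambda^2\nu^2/2\le\lambda(B+\nu/2)\le1 .
\]
We use in turn $\log x\le x-1$, then $e^x-x\le e^y-y$ for $|x|\le y$, and finally $e^h\le1+h+h^2$ for $0\le h\le1$:
\begin{align*}
\log\E e^{\pm\lambda(X-\E X)}&\le\E\big(e^{\pm\lambda X}-1\mp\lambda X\big)\le\E\big(e^{\lambda Y}-1-\lambda Y\big)\le e^h-1-\lambda\E Y\\
&\le\lambda^2\nu^2/2+h^2\le\lambda^2(\nu^2+2B^2)\le\lambda^2V/4 .
\end{align*}
By Chernoff's bound, the probability in \eqref{eq:conc} is at most
\[
2\exp\Big(-\frac mb\big(\lambda t-\lambda^2V/4\big)\Big)=2\exp\Big(-\frac{mt^2}{bV}\Big)=2e^{-m/v},
\]
as required. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Gaussian integration gives $\bar\kappa(x)=\exp(-\|x\|_2^2/(2\sigma^2))$ and $\psi\le\nk{\pi_0}^{-2}=(\sigma/s)^d$. For the coherence of this kernel we quote the same estimate as \citet{BG}: if $\epsilon\ge4\sigma\sqrt{\log(e\ell)}$ for an integer $\ell\ge1$, then the mutual coherence is at most $3/(4(2\ell-1))$ \citep[Theorem~5.16, Lemma~6.10 and Theorem~6.11]{GBKTb}. Taking $\ell=5k$ gives $c<1/4$, so $3\tau/(4(1-c))\le\tau$.

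Choose $\|\cdot\|_a=\|\cdot\|_2/s$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, and $sr\le\epsilon$, a difference quotient satisfies
\[
\nk{u}^2=\frac{2\big(1-e^{-s^2r^2/(2\sigma^2)}\big)}{r^2}\ge\frac{2s^2}{2\sigma^2+\epsilon^2}\ge\frac{s^2}{\epsilon^2}.
\]
Thus \eqref{eq:curv} holds with $C_\kappa=(\epsilon/s)^2$. For $\|x\|_a=1$, each $g_j:=\langle\omega_j,x\rangle$ is standard normal, so $g_j^2$ is sub-exp$(2,4)$ \citep[Example~2.8]{W}. As $Z_q(x)\le\frac Ab\sum_{j=1}^b(1+g_j^2)$, Theorem~\ref{thm:blocks} applies with $(\nu,\beta,B)=(2A,4A,2A)$, and $v\le256\cdot148\,b(Ak/\tau)^2\le38000\,b(Ak/\tau)^2$.

Finally, $\|\omega_j\|_{a,\star}^2=s^2\|\omega_j\|_2^2$ is chi-squared with $d$ degrees of freedom, so
\[
\E\|\omega_j\|_{a,\star}^{4p}=d(d+2)\cdots(d+4p-2)\le(d+4p)^{2p}.
\]
With $M:=9(\sigma/s)^d(d+4p)^{3/2}$, Minkowski's inequality gives $(\E\Psi_0^p)^{1/p}\le M/3$. Markov's inequality then gives $\Prob(\Psi_0>M)\le3^{-p}\le\eta/2$. For this $M$, the constant $C'$ of Theorem~\ref{thm:main} is the one in the statement, and the condition on $m$ makes the last term of \eqref{eq:main} at most $\eta/2$. \qed

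\end{document}
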